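# On the Learning Curves of Linear Equivariant Steerable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of linear steerable networks trained by gradient flow on a separable distribution that is exactly invariant under a finite group $G$. Every subgroup of $G$ defines such a network, and the generalization bound of Chen and Zhu improves as the subgroup grows. We determine how much of this ordering passes to the test error itself. For bounded data the error decays exponentially, its exponential rate is monotone in the subgroup, and every monotone profile of rates occurs. Below the exponential scale no ordering survives: the learning curves of all subgroups can be prescribed simultaneously, up to asymptotic equivalence. On one unbounded separable distribution in $\mathbb R^7$, imposing a true symmetry slows learning from $O(e^{-n/\log n})$ to $1/n$. At finite sample sizes, any assignment of test errors to the conjugacy classes of subgroups can be approximated, up to the order of sample size at which the known bound forbids it.

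## 1 Introduction

Building a known symmetry into a neural network is usually regarded as a safe design choice. If the data distribution is exactly invariant, then an optimal classifier can be chosen invariant, and the constraint appears only to remove bad candidates. Much of the theory of equivariant learning supports this view through improved upper bounds on the test risk.

The study of implicit bias makes it possible to test this view on the classifier that training actually returns. Chen and Zhu (2023) proved that gradient flow drives a linear steerable network to the invariant classifier of maximum margin. For orthogonal group actions, they deduced that the network is equivalent to data augmentation. They also showed that its margin on the augmented data and its generalization bound are at least as good as those of a fully-connected network.

These last two results compare proxies for the test error. Can they be strengthened to a comparison of the errors themselves, perhaps up to a constant factor or for large samples? The question has a natural general form. A $G$-invariant distribution is invariant under every subgroup $H\le G$, so there is one trained network for each $H$, from the fully-connected network at $H=\{e\}$ to the $G$-steerable network. Let $E_H(n)$ be its expected test error on $n$ samples. We prove the following about this family of learning curves.

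- **Symmetry never hurts at the exponential scale.** The limit $q_H=\lim_n E_H(n)^{1/n}$ exists, and $q_K\le q_H$ when $H\le K$. For bounded data, the possible profiles $(q_H)$ are exactly the monotone, conjugation-invariant ones with values in $[0,1)$.
- **Below that scale it can hurt by any amount.** Even under the hypotheses of the generalization bound, $E_G(n)/E_{\{e\}}(n)$ can outgrow any given subexponential sequence. For unbounded data, the subgroups can follow arbitrary power laws $n^{-\nu_H}$ with $\nu_H\ge1$.
- **At finite sample size, every pattern of errors occurs.** In particular, the steerable network can misclassify almost everything while the fully-connected network makes no error. This can persist until $n$ is of the order at which the generalization bound becomes informative.

Earlier work has found harmful effects of augmentation in other settings, which we discuss in Section 2. In all of our examples the distribution is exactly invariant, the labels are noiseless, and an invariant linear classifier separates the data.

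## 2 Related work

**Implicit bias.** Gradient methods on separable data converge in direction to max-margin solutions for linear models and linear fully-connected networks (Soudry et al., 2018; Gunasekar et al., 2018; Ji and Telgarsky, 2020). Nordenfors et al. (2023) and Duan and Montúfar (2025) compare the optimization problems of constrained and augmented networks. We take the limit of training as given and study its risk.

**Benefits of symmetry.** Improved bounds for invariant classifiers go back at least to Sokolić et al. (2017). Elesedy and Zaidi (2021) prove a strict gain in squared error from averaging a trained predictor. Mei et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain for kernel regression, and Waber et al. (2026) do so for feature learning in multi-index models.

**Harmful augmentation.** Raghunathan et al. (2020) show that label-preserving augmentation can increase the error of minimum-norm interpolation. Lawrence et al. (2025) find a related effect when the input distribution is not invariant. Huang et al. (2022) show that augmentation can increase the variance of estimates and shift the double-descent peak. Shao et al. (2022) show that it can be suboptimal in worst-case PAC learning. These are the closest negative results we know. They do not determine the possible gap for max-margin classification, or the joint behavior of the subgroups.

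**Learning curves.** Exponential and $1/n$ learning curves for a fixed distribution were studied by Schuurmans (1997) and Bousquet et al. (2021). Exponential decay under margin conditions is well known (Koltchinskii and Beznosova, 2005). The idea of prescribing a whole risk profile appears in Chen et al. (2021), for least squares as a function of the dimension. We also borrow sample compression (Littlestone and Warmuth, 1986) and the use of private coordinates in which a separator memorizes examples (Freund and Schapire, 1999; Shamir, 2022).

**Comparison to Chen and Zhu (2023).** Their theorems remain valid in all of our examples. Our results show that their comparison of bounds can be upgraded to a comparison of true errors up to a factor $e^{o(n)}$, and that this factor cannot be improved.

## 3 Background and problem setup

### 3.1 Group-invariant binary classification

Let a finite group $G$ act orthogonally on $\mathbb R^d$. For $H\le G$, let $P_H=\frac1{|H|}\sum_{h\in H}h$ be the orthogonal projection onto the $H$-invariant vectors. A function of subgroups is a *class function* if it agrees on conjugate subgroups.

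A linear classifier sees a labeled example $(x,y)$ only through $z=yx$. We therefore work with the law $\mu$ of $z$ and its support $Z$. Any $\mu$ arises from a classification problem, by drawing a uniform sign $y$ and setting $x=yz$.

**Definition 3.1.** The distribution $\mu$ is *admissible* if it is $G$-invariant and some $\beta_0$ satisfies $\langle\beta_0,z\rangle\ge1$ on $Z$. It is *bounded* if $Z$ is bounded.

By averaging, $\beta_0$ can be taken $G$-invariant. We call $\langle\beta,z\rangle$ the *score* of $z$, and set
$$\operatorname{err}(\beta)=\mu\{z:\langle\beta,z\rangle<0\}.$$
A score of exactly zero thus counts as correct. This convention is immaterial when hyperplanes have measure zero.

### 3.2 Steerable networks for subgroups

For a finite nonempty separable set $T$, let
$$\operatorname{SVM}(T)=\arg\min\{\|\beta\|^2:\ \langle\beta,z\rangle\ge1\text{ for all }z\in T\}.$$
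A point of $T$ is *active* if its score equals $1$. By the Karush–Kuhn–Tucker (KKT) conditions, a feasible $\beta$ equals $\operatorname{SVM}(T)$ if and only if it is a nonnegative combination of active points.

**Theorem 3.2** (Chen and Zhu, 2023, Theorem 4.1 and Corollary 5.1). *Train a linear $H$-steerable network, whose first layer is the lifting map, by gradient flow on the exponential loss of a sample $S$. If the total loss falls below $1$, the predictor converges in direction to*
$$\beta_H(S):=\operatorname{SVM}(P_HS)=\operatorname{SVM}(HS),\qquad HS=\{hz:h\in H,\ z\in S\}.$$

The case $H=\{e\}$ is the fully-connected network. By the second equality, all our results also apply to a fully-connected network trained with augmentation by $H$.

Let $R_H=\sup_{z\in Z}\|P_Hz\|$ and $R=R_{\{e\}}$. Theorem 6.3 of the same paper states that, with probability at least $1-\delta$ over $S\sim\mu^n$,
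$$\operatorname{err}(\beta_H(S))\le\frac{2R_H\|\beta_0\|}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
Since $R_K\le R_H$ for $H\le K$, this bound can only improve when more symmetry is imposed.

### 3.3 Learning curves

Our object of study is
$$E_H(n)=\mathbb E_{S\sim\mu^n}\operatorname{err}(\beta_H(S)).$$
It is a class function of $H$, because $\beta_{gHg^{-1}}(gS)=g\beta_H(S)$. The classical leave-one-out bound (Vapnik, 1998) gives
$$E_H(n)\le\frac d{n+1}.\tag{2}$$
We write $a_n\sim b_n$ if $a_n/b_n\to1$. All proofs are in the appendix.

## 4 Error exponents of linear steerable networks

We begin with the sense in which more symmetry is always at least as good.

**Theorem 4.1.** *Let $\mu$ be admissible.*

*(a) For every $H\le G$, the limit $q_H=\lim_{n\to\infty}E_H(n)^{1/n}$ exists. With $\sup\emptyset=0$, it equals*
$$\sup\Big\{\mu\{z:\langle\beta,z\rangle\ge1\}\ :\ \beta=\beta_H(T),\ \emptyset\ne T\subset Z\text{ finite},\ \operatorname{err}(\beta)>0\Big\}.\tag{3}$$

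*(b) If $H\le K$, then $q_K\le q_H$.*

*(c) If $\mu$ is bounded, then $q_H<1$.*

Thus $E_K(n)\le e^{o(n)}E_H(n)$ for large $n$. (If $q_H=0$, the proof shows that both errors vanish for $n>d$.) The exponents satisfy no other relation.

**Theorem 4.2.** *Let $H\mapsto q_H\in[0,1)$ be a class function with $q_K\le q_H$ whenever $H\le K$. Then there is a finitely supported admissible distribution, in a permutation representation of $G$, such that $E_H(n)^{1/n}\to q_H$ for all $H$.*

## 5 Prescribing the learning curves

Theorem 4.1 leaves a subexponential factor undetermined. Our main result shows that this factor can be chosen separately for each conjugacy class of subgroups. For a measurable $w:[0,1]\to[0,1]$, put
$$p(w)=\sup\{p\in[0,1]:\ w=0\text{ almost everywhere on }[0,p]\}.$$

**Theorem 5.1.** *Let $G$ have $J$ conjugacy classes of subgroups. There is $c_G\in(0,1)$ with the following property. Let $H\mapsto w_H$ be a class function whose values are measurable maps $[0,1]\to[0,1]$, and suppose that*
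$$p(w_H)\le p(w_K)\le c_G\qquad\text{whenever }H\le K.\tag{4}$$
*Then there is an admissible distribution, in a permutation representation of dimension $|G|+2J+1$, such that*
$$E_H(n)\sim\int_0^1w_H(t)(1-t)^n\,dt\qquad\text{for every }H\le G.\tag{5}$$
*If $p(w_{\{e\}})>0$, the distribution is bounded.*

The $n$-th root of the integral in (5) tends to $1-p(w_H)$, so the monotonicity in (4) is necessary by Theorem 4.1. Condition (4) is automatic when every $w_H$ is positive on $(0,1)$. Taking $w_H(t)=t^{\nu_H-1}$ gives the following.

**Corollary 5.2.** *For every class function $H\mapsto\nu_H\in[1,\infty)$, there is an admissible distribution with $E_H(n)\sim\Gamma(\nu_H)\,n^{-\nu_H}$ for all $H\le G$.*

By (2), these are all the possible profiles of power-law exponents. For instance, the exponent can rise and fall alternately along a chain of subgroups.

**Corollary 5.3.** *Let $u_n>0$ satisfy $u_n^{1/n}\to1$.*

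*(a) There is a bounded admissible distribution such that $0<E_H(n)\le u_nE_G(n)$ for every proper subgroup $H$ and all large $n$.*

*(b) There is an admissible distribution for which the same inequalities hold and $E_G(n)\sim1/n$.*

Part (a) shows that the factor $e^{o(n)}$ is optimal even when (1) applies. In part (b), the steerable network has the slowest order of decay allowed by (2), while every less symmetric network learns almost exponentially fast. For $G=\mathbb Z_2$ the dimension is $7$. By Theorem 4.1(c), the distribution in (b) must be unbounded.

**Remark 5.4.** The construction lets the max-margin problem detect which symmetry has been imposed on it. Take $G=\mathbb Z_2$. In two coordinates swapped by $G$, the solution records the smallest values $v_1,v_2$ of a random quantity observed in the sample. Without augmentation these are very likely to have different orders of magnitude, and with augmentation they are equal. Further data points force the solution to store $\max(v_1,v_2)$ and $(v_1+v_2)/2$ in invariant coordinates. A test direction then reads
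$$\tfrac23\max(v_1,v_2)-\tfrac12(v_1+v_2),$$
which is positive in the first case and negative in the second. For general $G$, the largest recorded value occupies one coset of $H$, and this coset identifies $H$.

## 6 Prescribing the test errors at finite sample size

We now turn to errors of constant size. A reversal already occurs in a simple example whose scores are far from zero. It combines symmetry with the memorization mechanism studied by Shamir (2022).

**Example 6.1.** Let $G=\mathbb Z_2$ act on $\mathbb R\oplus\mathbb R^M\oplus\mathbb R^{M^2}$ by negating the last summand, and fix $\theta\in(0,1/2)$. With probability $1-\theta$ let $z=(1,f_i,0)$, and otherwise let $z=(-1,0,\pm f'_k)$. The standard basis vectors $f_i,f'_k$ and the sign are uniform. The invariant vector $(-1,2\cdot\mathbf 1,0)$ separates this distribution, and $R_G=R=\sqrt2$.

Let $n\to\infty$ with $n/M\to0$. With probability tending to one, the sample contains points of the second kind, all with distinct indices $k$. Let $n_+$ and $n_-$ count the distinct sample points of the two kinds, and let $s$ denote the first coordinate of the classifier.

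The steerable network must have $s\le-1$, so it misclassifies every unseen point of the first kind. The fully-connected network can memorize the second kind in the non-invariant coordinates. It minimizes $s^2+n_+(1-s)_+^2+n_-(1+s)_+^2$, which gives
$$s=\frac{n_+-n_-}{1+n_++n_-}\longrightarrow1-2\theta>0.$$
The test errors therefore tend to $1-\theta$ for the steerable network and to $\theta$ for the fully-connected network.

The next theorem replaces this pair of errors by an arbitrary pattern.

**Theorem 6.2.** *For every finite $G$ and $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $H\mapsto\varphi(H)\in[0,1]$ be a class function and let $n_1\ge1$. Then there is a bounded admissible distribution with $R^2\|\beta_0\|^2\le Cn_1$ such that, for each $n\le n_1$, with probability at least $1-Ce^{-cn}$,*
$$(1-\eta)\varphi(H)\le\operatorname{err}(\beta_H(S))\le\varphi(H)\qquad\text{for all }H\le G.$$

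The range of $n$ is optimal up to a constant, since (1) excludes errors of constant size once $n\gg R^2\|\beta_0\|^2$.

With $\varphi(G)=1$ and $\varphi(\{e\})=0$, the steerable network has expected error close to one while that of the fully-connected network is at most $Ce^{-cn}$. This gap is the largest possible, up to a factor of order $\log n$ in the exponent.

**Proposition 6.3.** *For every admissible distribution, all $H\le K$ and all $n\ge1$,*
$$E_H(n)\ge\frac1{[K:H]}\left(\frac{E_K(n)}n\right)^n.$$

## 7 Conclusion and future work

For linear steerable networks on invariant separable data, the ordering of the generalization bounds passes to the exponential rates of the test errors. It does not pass to subexponential factors, to power-law exponents, or to errors at a given sample size. A guarantee of any of these kinds needs assumptions beyond invariance and separability.

Our results have limitations. Theorem 5.1 prescribes full asymptotics only when $q_H\ge1-c_G$, although Theorem 4.2 covers all exponents. The distributions in Theorems 5.1 and 6.2 use atoms and widely separated scales, and we analyze only the directional limit of training. It would be useful to know which regularity conditions or stopping rules rule out their behavior.

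## References

- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
- L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.
- Z. Chen, W. Zhu. On the implicit bias of linear equivariant steerable networks. arXiv:2303.04198, 2023.
- H. Duan, G. Montúfar. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.
- B. Elesedy, S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.
- Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.
- K. H. Huang, P. Orbanz, M. Austern. Quantifying the effects of data augmentation. arXiv:2202.09134, 2022.
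- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- V. Koltchinskii, O. Beznosova. Exponential convergence rates in classification. *COLT*, 2005.
- H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349, 2025.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
- O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.
- A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*, 2020.
- D. Schuurmans. Characterizing rational versus exponential learning curves. *Journal of Computer and System Sciences*, 1997.
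- O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.
- H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.
- J. Sokolić, R. Giryes, G. Sapiro, M. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: A polynomial separation for multi-index models. arXiv:2610.08420, 2026.

## A Proofs in Section 4

We first record a stability property of the max-margin solution.

**Lemma A.1.** *Let $\beta=\operatorname{SVM}(T)$ and $r>0$. There is $\zeta>0$ such that $\|\operatorname{SVM}(T')-\beta\|\le r$ for every finite $T'$ satisfying both of the following:*

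- *each point of $T$ is within distance $\zeta$ of $T'$;*
- *$\langle\beta,z\rangle\ge1-\zeta\|\beta\|$ for all $z\in T'$.*

*Proof.* For $\zeta<1/\|\beta\|$, the vector $\beta/(1-\zeta\|\beta\|)$ is feasible for $T'$. Hence $\beta'=\operatorname{SVM}(T')$ exists and $\|\beta'\|\le\|\beta\|/(1-\zeta\|\beta\|)$.

Write $\beta=\sum_z\lambda_zz$ with $\lambda_z\ge0$, summed over the active points of $T$. Pairing with $\beta$ gives $\sum_z\lambda_z=\|\beta\|^2$. Since $\langle\beta',z\rangle\ge1-\zeta\|\beta'\|$ on $T$, we get $\langle\beta',\beta\rangle\ge(1-\zeta\|\beta'\|)\|\beta\|^2$. Therefore
$$\|\beta'-\beta\|^2\le\|\beta'\|^2-\|\beta\|^2+2\zeta\|\beta'\|\|\beta\|^2\le O(\zeta),$$
uniformly in $T'$. ∎

**Proof of Theorem 4.1.** To prove (a), let $q$ denote the supremum in (3).

*Upper bound.* Let $n>d$. The vector $\beta_H(S)=\operatorname{SVM}(P_HS)$ is a nonnegative combination of active points $P_Hz_i$. By Carathéodory's theorem, at most $d$ of them are needed. By the KKT conditions, $\beta_H(S)=\beta_H(S_I)$ for some subsample $S_I$ indexed by a set $I$ of size $d$.

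Fix $I$ and condition on $S_I$. If $\beta_H(S_I)$ has positive error, then the other $n-d$ points all have score at least $1$ with probability at most $q^{n-d}$. A union bound gives
$$E_H(n)\le\binom nd q^{n-d}.$$

*Lower bound.* Let $T=\{t_1,\dots,t_k\}\subset Z$, and suppose that $\beta=\beta_H(T)$ has positive error. Put $A=\{z:\langle\beta,z\rangle\ge1\}$. This set is $H$-invariant because $\beta$ is. By Fatou's lemma, there is $r>0$ such that $\operatorname{err}(\beta')\ge\operatorname{err}(\beta)/2$ whenever $\|\beta'-\beta\|\le r$.

Take $\zeta$ from Lemma A.1 for the set $HT$. Suppose that $\|z_i-t_i\|\le\zeta$ for $i\le k$ and $z_i\in A$ for $i>k$. Then the lemma applies to $T'=HS$. Each ball around a point $t_i\in Z$ has positive mass, so
$$E_H(n)\ge c\,\mu(A)^{n-k}$$
with $c>0$ independent of $n$. Taking the supremum over $T$ gives $\liminf_nE_H(n)^{1/n}\ge q$, which proves (a).

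To prove (b), note that $\beta_K(T)=\beta_H(KT)$ and $KT\subset Z$. Every vector allowed in (3) for $K$ is therefore allowed for $H$.

To prove (c), cover the compact set $Z$ by finitely many open balls of radius $1/(2\|\beta_0\|)$ centered in $Z$. Each has positive mass, so the sample meets all of them except with exponentially small probability. In that event every $z\in Z$ is at distance less than $1/\|\beta_0\|$ from a sample point. Since $\|\beta_H(S)\|\le\|\beta_0\|$, the score of $z$ is positive. ∎

**Proof of Theorem 4.2.** Let $q^{(1)}<\dots<q^{(k)}$ be the positive values of the given function. If there are none, a point mass at a nonzero invariant vector suffices.

We build a finite $G$-set $\Omega$. For one representative $K$ of each conjugacy class with $q_K>0$, include a *block* consisting of two copies of $G/K$. The two copies of a coset are called *twins*. Also include fixed points $o_1,\dots,o_k,o_\infty$.

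Give each block point a small mass $m_0>0$. Give $o_1$ mass $q^{(1)}-m_0$, give $o_i$ mass $q^{(i)}-q^{(i-1)}$ for $2\le i\le k$, and give $o_\infty$ the remainder. For small $m_0$, all masses are positive.

Define a symmetric $G$-invariant matrix $W$ on $\Omega$, with zero diagonal, as follows:

- twins have entry $-1$;
- a point in the block of $K$ and a point $o_i$ with $i\le k$ and $q^{(i)}\le q_K$ have entry $1/(2|\Omega|)$;
- all other pairs have entry $2$.

For small $\kappa>0$, represent $\omega\in\Omega$ by $z_\omega=(I+\kappa W)^{1/2}e_\omega\in\mathbb R^\Omega$. Then $gz_\omega=z_{g\omega}$, and these vectors are linearly independent. The resulting distribution is therefore admissible.

For nonempty $T\subset\Omega$, let $W_T$ be the principal submatrix and $\lambda=(I+\kappa W_T)^{-1}\mathbf 1$. Choose $\kappa$ so small that, for all $T$, the entries of $\lambda$ lie in $(3/4,5/4)$. By the KKT conditions, $\operatorname{SVM}(T)=\sum_{t\in T}\lambda_tz_t$. A point $\omega\notin T$ has score
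$$\kappa\sum_{t\in T}W_{\omega t}\lambda_t,$$
which is less than $1$ for small $\kappa$. This score is negative exactly when $T$ contains the twin of $\omega$ and no $t$ with $W_{\omega t}=2$.

By (3), the exponent for $H$ is the largest mass of an $H$-invariant set $T$ that produces such an error. If $\omega$ lies in the block of $K$, then $T$ consists of its twin and some of the $o_i$ with $q^{(i)}\le q_K$. The largest mass of such a set is $q_K$. The set is $H$-invariant exactly when $H$ fixes the twin. Some coset of $K$ is fixed by $H$ exactly when $H$ lies in a conjugate of $K$. The exponent is thus $\max\{q_K:K\ge H\}=q_H$. ∎

## B A symmetry detector

This construction is used for both Theorem 5.1 and Theorem 6.2. Let $N=|G|$, and let $\mathcal F_1,\dots,\mathcal F_J$ be families of subgroups, each closed under conjugation.

Consider the space with orthonormal basis
$$\mathbf c,\qquad\mathbf e_g\ (g\in G),\qquad\mathbf a_j,\ \mathbf b_j\ (1\le j\le J).$$
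The group acts by $h\mathbf e_g=\mathbf e_{hg}$ and fixes the other basis vectors. Put $\mathbf d_g=\mathbf c-\mathbf e_g$.

For a right coset $A=Kg$, define a linear form on $\mathbb R^G$ by
$$\ell_A(v)=\frac1{|A|}\sum_{x\in A}v_x-\sum_{x\notin A}v_x.$$
Let $\Lambda_j=\{0\}\cup\{\ell_{Kg}:K\in\mathcal F_j,\ g\in G\}$. We write $\ell(\mathbf d)$ for the vector obtained by substituting $\mathbf d_x$ for $v_x$. Finally, set
$$\xi_j(t)=(\tfrac23+t)\,\mathbf a_j-\mathbf b_j,\qquad0\le t\le\tfrac18.$$

Given a small $\sigma>0$, we use three kinds of data points.

- The *frame* $F$ consists of $\mathbf c$, all $\mathbf c+\mathbf a_j-\mathbf d_g$, and all $\mathbf c+\mathbf b_j-\ell(\mathbf d)$ with $\ell\in\Lambda_j$. It is $G$-invariant, because $hKg=(hKh^{-1})hg$.
- A *gauge point at $g$* is a point $\mathbf e_g+\varepsilon\mathbf c$ with $0<\varepsilon\le\sigma$.
- The *optional points of index $j$* are fixed by $G$ and have one of three types:
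$$\text{(I) }\ \mathbf c+L\,\xi_j(t)\text{ with }L\ge1,\qquad\text{(II) }\ \frac{\xi_j(t)}{2\sigma},\qquad\text{(III) }\ \frac{\mathbf a_j}{2\sigma}.$$

A finite set $S$ of such points is *complete* if it contains $F$ and a gauge point at every $g$. For complete $S$ and $H\le G$, define
$$v_g=\min\{\varepsilon:\mathbf e_g+\varepsilon\mathbf c\in HS\},\qquad m=\max_gv_g,\qquad\gamma_j=\max_{\ell\in\Lambda_j}\ell(v).$$
The vector $v$ is positive and constant on each coset $Hg$, and $0\le\gamma_j\le m\le\sigma$.

Each optional point of index $j$ in $S$ has a *threshold*, which according to its type is
$$\text{(I) }\ \frac{\gamma_j}{2/3+t},\qquad\text{(II) }\ \frac{\gamma_j+2\sigma}{2/3+t},\qquad\text{(III) }\ 2\sigma.\tag{6}$$
Let $\alpha_j$ be the maximum of $m$ and these thresholds. Then $0<m\le\alpha_j\le5\sigma$.

**Lemma B.1.** *There is $\sigma\in(0,1/2]$, depending only on $G$ and $J$, such that for every complete $S$ and every $H\le G$,*
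$$\beta_H(S)=\mathbf c+\sum_g(1-v_g)\mathbf e_g+\sum_j(\alpha_j\mathbf a_j+\gamma_j\mathbf b_j).\tag{7}$$

*Proof.* Let $\beta$ be the right side of (7). Then $\langle\beta,\mathbf c\rangle=1$ and $\langle\beta,\mathbf d_g\rangle=v_g$. The other frame points have scores $1+\alpha_j-v_g\ge1$ and $1+\gamma_j-\ell(v)\ge1$. A gauge point of $HS$ has score $1-v_g+\varepsilon\ge1$. An optional point has score at least $1$ exactly when $\alpha_j$ is at least its threshold, and it is active in case of equality. Thus $\beta$ is feasible for $HS$.

For each $j$, choose an active point $z_j$ that determines $\alpha_j$. It is either an optional point or $\mathbf c+\mathbf a_j-\mathbf d_g$ with $v_g=m$. Also choose the active point $z'_j=\mathbf c+\mathbf b_j-\ell(\mathbf d)$, where $\ell(v)=\gamma_j$.

Take $\lambda_j>0$ such that $\lambda_jz_j$ has $\mathbf a_j$-coordinate $\alpha_j$. In every case, all coordinates of $\lambda_jz_j$ have absolute value at most $\frac32\alpha_j$; for type (I) this uses $L\ge1$. Its $\mathbf b_j$-coordinate is nonpositive. Hence
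$$\lambda'_j:=\gamma_j-\langle\lambda_jz_j,\mathbf b_j\rangle\in[0,9\sigma].$$

The remainder $\beta-\sum_j(\lambda_jz_j+\lambda'_jz'_j)$ has no $\mathbf a_j$- or $\mathbf b_j$-component. It equals $\rho_0\mathbf c+\sum_g\rho_g\mathbf e_g$, where all coefficients are $1+O(\sigma)$ with a constant depending only on $G$ and $J$. Rewrite it as
$$\sum_g\rho_g(\mathbf e_g+v_g\mathbf c)+\Big(\rho_0-\sum_g\rho_gv_g\Big)\mathbf c.$$
For small $\sigma$, this is a positive combination of active points of $HS$. The KKT conditions give (7). ∎

We fix this $\sigma$. By (7), frame points, gauge points and type (I) points with $L=1$ have score at least $1/2$, whether or not they belong to $S$. Type (III) points have positive score. Moreover,
$$\langle\beta_H(S),\xi_j(t)\rangle=(\tfrac23+t)\alpha_j-\gamma_j.\tag{8}$$

Call $S$ *good* if it is complete and, for every $H\le G$, there is a coset $B=Hg$ such that $v=m$ on $B$ and $v\le m/(8N)$ outside $B$.

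**Lemma B.2.** *Let $S$ be complete.*

*(a) If no member of $\mathcal F_j$ contains $H$, then $\gamma_j=0$.*

*(b) If $S$ is good, then $\gamma_j\ge\frac78m$ when $H\in\mathcal F_j$, and $\gamma_j\le\frac58m$ otherwise.*

*Proof.* Let $A$ be a right coset of $K$. If there is $h\in H\setminus K$, then $hA\cap A=\emptyset$, and $v$ has the same sum on $hA$ as on $A$. So $\ell_A(v)\le0$, which proves (a).

Now let $S$ be good. If $H$ is a proper subgroup of $K$, then $|B|\le|A|/2$, and so
$$\ell_A(v)\le\frac m2+\frac m{8N}\le\frac58m.$$
Together with the previous case, this covers all $K\ne H$. If $H\in\mathcal F_j$, then $\ell_B\in\Lambda_j$ and $\ell_B(v)\ge\frac78m$. ∎

It remains to make good samples likely. Given a nonincreasing $\psi:(0,1]\to[1,\infty)$, put
$$\varepsilon(u)=\sigma\exp\Big(-\int_u^1\psi\Big).$$
This function is positive and increasing. The *gauge law* is the law of $\mathbf e_g+\varepsilon(U)\mathbf c$, where $g\in G$ and $U\in(0,1)$ are independent and uniform. It is $G$-invariant.

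**Lemma B.3.** *Consider a mixture of the gauge law, with weight at least $\theta$, and of frame points and other non-gauge points. Suppose that each frame point has mass at least $\pi$. For every $s\in(0,1]$, the frame and gauge points in a sample of size $n$ fail to form a good set with probability at most*
$$|F|e^{-\pi n}+Ne^{-\theta sn/N}+\frac{n^2\log(8N)}{\psi(s)}.$$

*Proof.* The first term bounds the probability of missing a frame point. The second bounds the probability that, for some $g$, no gauge point at $g$ has $U\le s$.

If $U,U'\le s$ and $\varepsilon(U),\varepsilon(U')$ are within a factor $8N$ of each other, then $|U-U'|\le\log(8N)/\psi(s)$. There are at most $n^2/2$ pairs of sample points, so the third term bounds the probability that such a pair exists.

Outside these events, the values of $v$ on distinct cosets of any $H$ come from distinct sample points with $U\le s$. Any two of them differ by a factor greater than $8N$. ∎

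## C Proofs in Section 5

**Proof of Theorem 5.1.** Let $\mathcal F_1,\dots,\mathcal F_J$ be the conjugacy classes of subgroups. Write $w_j$ for the function assigned to $\mathcal F_j$, and $p_j=p(w_j)$. Set $c_G=1/(8|F|)$, and note that $|F|\ge\max(N,J)$. Fix $\tau\in(0,c_G]$ that is at most every nonzero $p_j$.

*Step 1: choice of scales.* Define
$$I_j(n)=\int_0^\tau w_j(p_j+t)(1-p_j-t)^n\,dt,\qquad r_n=\min_j\frac{I_j(n)}{(1-p_j)^n}\in(0,1).$$
By the definition of $p_j$, we have $I_j(n)^{1/n}\to1-p_j$, and hence $\log(1/r_n)=o(n)$. The integral in (5) differs from $I_j(n)$ by at most $(1-p_j-\tau)^n=o(I_j(n))$. It therefore suffices to prove that $E_H(n)\sim I_i(n)$ for $H\in\mathcal F_i$.

Put $s_n=\min\{1,\frac{2N}n\log(n/r_n)\}$, so that $s_n\to0$. Define
$$\psi(u)=\max\big(\{1\}\cup\{n^3/r_n:s_n\ge u\}\big).$$
With the corresponding function $\varepsilon(\cdot)$, define
$$L(t)=\max\big(\{1\}\cup\{n^2/\varepsilon(n^{-2}):s_n\ge t\}\big).$$
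For positive arguments both maxima are over finite sets, and $\psi$ is nonincreasing.

*Step 2: the distribution.* Give each frame point mass $2c_G$, for a total of $1/4$. Distribute the optional points of index $j$ as follows, with densities taken in $t\in(0,\tau)$.

- If $p_j=0$, use the *probes* $\mathbf c+L(t)\xi_j(t)$ with density $w_j(t)$, and the points $\mathbf c+\xi_j(t)$ with density $1-w_j(t)$.
- If $p_j>0$, use the *probes* $\xi_j(t)/(2\sigma)$ with density $w_j(p_j+t)$, and the points $\mathbf c+\xi_j(t)$ with density $1$. Add an atom at $\mathbf a_j/(2\sigma)$ of mass $p_j-\int_0^\tau w_j(p_j+t)\,dt\ge0$.

Index $j$ receives mass $p_j+\tau$, so the optional points have total mass at most $2Jc_G\le1/4$. Assign the remaining mass, which is at least $1/2$, to the gauge law.

This distribution is $G$-invariant. Every one of its points has score at least $1$ under
$$\beta_0=\mathbf c+\sum_g\mathbf e_g+3\sigma\sum_j\mathbf a_j,$$
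so it is admissible. If $p(w_{\{e\}})>0$, then all $p_j$ are positive by (4), and the distribution is bounded.

*Step 3: exceptional events.* The gauge points at a given $g$ have mass at least $1/(2N)\ge2c_G$. Since $p_i\le c_G$,
$$\mathbb P(S\text{ is not complete})\le(|F|+N)(1-2c_G)^n=o(I_i(n)).\tag{9}$$

For $t\in[0,\tau]$, let $Q_j(t)$ be the event that every optional point of index $j$ in $S$ has type (I) and parameter greater than $t$. In both cases of Step 2 the excluded points have mass $p_j+t$. Thus
$$\mathbb P(Q_j(t))=(1-p_j-t)^n.\tag{10}$$
Conditionally on $Q_j(t)$, the sample is still i.i.d., and the weights of the frame points and of the gauge law have not decreased. Lemma B.3 with $s=s_n$ and $\theta=1/2$ gives
$$\mathbb P(S\text{ is not good}\mid Q_j(t))=O(r_n/n),\tag{11}$$
uniformly in $j$ and $t$. Here we used that $r_n$ is subexponential to absorb the first term of the lemma.

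*Step 4: upper bound.* Fix $H\in\mathcal F_i$, let $S$ be complete, and put $\beta=\beta_H(S)$. Only probes can be misclassified. A probe of index $j$ and parameter $t$ is misclassified only if $\langle\beta,\xi_j(t)\rangle<0$.

This inequality forces $Q_j(t)$. Indeed, a sampled point of type (I) with parameter at most $t$ gives $(\frac23+t)\alpha_j\ge\gamma_j$ by (6). A sampled point of type (II) or (III) gives $\alpha_j\ge2\sigma$, and then $\frac23\alpha_j>\sigma\ge\gamma_j$. By (10), the probes of index $i$ therefore contribute at most $I_i(n)$ to $E_H(n)$ on complete samples.

Now let $j\ne i$. If no member of $\mathcal F_j$ contains $H$, then $\gamma_j=0$ by Lemma B.2(a), and no probe of index $j$ is misclassified. Otherwise $p_j\ge p_i$ by (4). On good samples $\gamma_j\le\frac58m<\frac23\alpha_j$, so an error requires both $Q_j(0)$ and a sample that is not good. By (10) and (11), this has probability
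$$O\big((1-p_j)^nr_n/n\big)=O(I_i(n)/n).$$
Adding (9), we obtain $E_H(n)\le(1+o(1))I_i(n)$.

*Step 5: lower bound.* Suppose that $S$ is good and $Q_i(t')$ holds, where $t'\le\tau$. Every threshold of index $i$ is then less than $\gamma_i/(\frac23+t')$. The same is true of $m$, because $\gamma_i\ge\frac78m$ and $\frac23+t'\le\frac{19}{24}<\frac78$. So $\langle\beta,\xi_i(t')\rangle<0$. Since $\alpha_i\ge m$, (8) gives
$$\langle\beta,\xi_i(t)\rangle<-(t'-t)\,m\qquad\text{for }0\le t\le t'.\tag{12}$$

If $p_i>0$, take $t'=t$. By (12), the probe with parameter $t$ is misclassified whenever $Q_i(t)$ holds and $S$ is good. Integrating over the probes and using (10) and (11) gives $E_H(n)\ge(1-O(1/n))I_i(n)$.

If $p_i=0$, let $0<t\le s_n$ and take $t'=t+n^{-2}$, which is at most $\tau$ for large $n$. Conditionally on $Q_i(t')$, with probability $1-O(1/n)$ the sample is good and has no gauge point with $U<n^{-2}$. In that event $m\ge\varepsilon(n^{-2})$. By (12) and the definition of $L$, the probe with parameter $t$ has score
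$$1+L(t)\langle\beta,\xi_i(t)\rangle<1-L(t)\,n^{-2}\varepsilon(n^{-2})\le0.$$
Also, $(1-t')^n=(1-O(1/n))(1-t)^n$ uniformly in $t$. Hence
$$E_H(n)\ge(1-O(1/n))\int_0^{s_n}w_i(t)(1-t)^n\,dt.$$
The omitted part of $I_i(n)$ is at most $e^{-ns_n}\le r_n/n\le I_i(n)/n$ for large $n$.

In both cases $E_H(n)\ge(1-o(1))I_i(n)$, which completes the proof. ∎

**Proof of Corollary 5.2.** For $w_H(t)=t^{\nu_H-1}$ we have $p(w_H)=0$. The integral in (5) equals $\Gamma(\nu_H)\Gamma(n+1)/\Gamma(n+1+\nu_H)\sim\Gamma(\nu_H)n^{-\nu_H}$. ∎

**Proof of Corollary 5.3.** Take $p=c_G$ for (a) and $p=0$ for (b). Let all $w_H$ vanish outside $(p,1)$. On $(p,1)$, set $w_G=1$ and
$$w_H(t)=\min\Big\{1,\ \inf_{n\ge1}\frac{u_n}{n^2}\Big(\frac{1-p}{1-t}\Big)^n\Big\}\qquad\text{for }H\ne G.$$
The infimum is positive because $u_n^{1/n}\to1$. Thus $p(w_H)=p$ for all $H$, and Theorem 5.1 applies. For $H\ne G$ and large $n$, it gives
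$$E_G(n)\sim\frac{(1-p)^{n+1}}{n+1},\qquad0<E_H(n)\le(1+o(1))\frac{u_n(1-p)^n}{n^2}.$$
Both claims follow. ∎

## D Proofs in Section 6

**Proof of Theorem 6.2.** List the values of $\varphi$, together with $0$ and $1$, as $0=\varphi_0<\dots<\varphi_J=1$. Put $\mathcal F_j=\{H:\varphi(H)\ge\varphi_j\}$, so that
$$\varphi(H)=\sum_{j:\,H\in\mathcal F_j}(\varphi_j-\varphi_{j-1}).\tag{13}$$
Use the construction of Appendix B with these families. Both $J$ and $|F|$ are bounded in terms of $G$.

Let $M=\lceil2n_1/\eta\rceil$, and adjoin orthonormal $G$-fixed vectors $\mathbf f_{j,k}$ for $1\le j\le J$ and $1\le k\le M$. For $\kappa\in[0,1]$, define $\mu_\kappa$ as follows:

- the frame has total mass $\eta/4$, spread uniformly;
- the gauge law with $\psi\equiv n_1^2e^{n_1}$ has weight $\eta/4$;
- each probe $\mathbf f_{j,k}+\kappa\xi_j(0)$ has mass $(1-\eta/2)(\varphi_j-\varphi_{j-1})/M$.

This distribution is $G$-invariant and is separated by $\beta_0=\mathbf c+\sum_g\mathbf e_g+\sum_{j,k}\mathbf f_{j,k}$. Its radius is bounded in terms of $G$, and $\|\beta_0\|^2=1+N+JM$. Thus $R^2\|\beta_0\|^2\le Cn_1$.

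Couple the samples for all $\kappa$ by using the same frame points, gauge points and probe indices. Write $\beta_H^\kappa$ for the resulting classifier. By Lemma B.3 with $s=1$, for each $n\le n_1$ the frame and gauge points form a good set with probability at least $1-Ce^{-cn}$. The constants depend only on $G$ and $\eta$. Fix a sample with this property.

At $\kappa=0$ the max-margin problem splits orthogonally. The vector $\beta_H^0$ is the sum of (7), with $\alpha_j=m$, and of the distinct sampled vectors $\mathbf f_{j,k}$. By (8) and Lemma B.2(b),
$$\langle\beta_H^0,\xi_j(0)\rangle<0\ \text{ if }H\in\mathcal F_j,\qquad\langle\beta_H^0,\xi_j(0)\rangle>0\ \text{ otherwise}.\tag{14}$$
All frame and gauge points have score at least $1/2$.

Lemma A.1 gives $\beta_H^\kappa\to\beta_H^0$ as $\kappa\to0$. For all sufficiently small $\kappa>0$, the signs in (14) therefore persist for every $H$ and $j$. The frame and gauge points have bounded norm, so they all remain correctly classified.

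Sampled probes are also correctly classified. For an unsampled probe, $\beta_H^\kappa$ is orthogonal to $\mathbf f_{j,k}$, because it lies in the span of $HS$. The score of that probe is thus $\kappa\langle\beta_H^\kappa,\xi_j(0)\rangle$.

Consequently, the misclassified points are exactly the unsampled probes of those indices $j$ with $H\in\mathcal F_j$. For each $j$, the fraction of probes that are unsampled is at least $1-n_1/M\ge1-\eta/2$. By (13),
$$(1-\eta)\varphi(H)\le(1-\eta/2)^2\varphi(H)\le\operatorname{err}(\beta_H^\kappa)\le\varphi(H)\qquad\text{for all }H.\tag{15}$$

It remains to choose $\kappa$ independently of the sample. By dominated convergence, for each $n$ the probability that the frame and gauge points form a good set but (15) fails tends to $0$ as $\kappa\to0$. Choose $\kappa>0$ such that this probability is at most $e^{-n_1}$ for all of the finitely many $n\le n_1$. Adjusting $c$ and $C$ completes the proof. ∎

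**Proof of Proposition 6.3.** For a test point $z$, let $\chi(z)=\mu\{z':\langle P_Kz',z\rangle<0\}$. The vector $\beta_K(S)$ is a nonnegative combination of the $P_Kz_i$. It can misclassify $z$ only if $\langle P_Kz_i,z\rangle<0$ for some $i$. Hence
$$E_K(n)\le n\,\mathbb E\chi(z).$$

Next, write $\beta_H(S)=\sum_i\lambda_iP_Hz_i$ with $\lambda_i\ge0$, not all zero. Given $z$, with probability $\chi(z)^n$ we have $\langle P_Kz_i,z\rangle<0$ for all $i$. Since $P_KP_H=P_K$, in that event
$$\frac1{|K|}\sum_{k\in K}\langle\beta_H(S),kz\rangle=\sum_i\lambda_i\langle P_Kz_i,z\rangle<0.$$
So $\beta_H(S)$ misclassifies $kz$ for some $k\in K$. By $H$-invariance, it misclassifies $hkz$ for every $h\in H$, which accounts for a fraction $1/[K:H]$ of the elements of $K$. The invariance of $\mu$ and Jensen's inequality now give
$$E_H(n)\ge\frac{\mathbb E[\chi(z)^n]}{[K:H]}\ge\frac{(\mathbb E\chi(z))^n}{[K:H]}\ge\frac1{[K:H]}\left(\frac{E_K(n)}n\right)^n.\qquad∎$$
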